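# Tight Bounds for Linear Representations of Depth-3 Circuits of Bounded Top Fanin

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard way to PAC learn a circuit class is to fix features over which every circuit in the class is a halfspace, and then solve a linear program. The least number of features that suffices is the dimension complexity of the class. For depth-3 circuits, large gaps have remained both for arbitrary features and for monomials.

In this paper we show that depth-3 circuits on $n$ variables, of top fanin at most $n$ and bottom fanin $w\le n^{1/3}$, have dimension complexity $2^{n-\widetilde\Theta(n/w)}$. Thus circuits of quasipolynomial size already need $2^{n-o(n)}$ features, and the savings given by the switching lemma are optimal up to logarithmic factors. We also determine the largest threshold degree of a depth-3 circuit of top fanin $K$ and size $s$. It is $\widetilde\Theta((K\log s)^{2/3}n^{1/3})$ from quasipolynomial size upward, until this reaches $n$. For polynomial size, the bound $\widetilde O(K^{2/3}n^{1/3})$ is tight up to a factor $K^{\delta}$, for every $\delta>0$.

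**Keywords:** PAC Learning, Depth-3 Circuits, Dimension Complexity, Sign-Rank, Polynomial Threshold Functions

## 1. Introduction

Linial et al. (1993) learn constant-depth circuits in quasipolynomial time under the uniform distribution. Much less is known in the distribution-free model of Valiant (1984), where the main tool is linear representation. Klivans and Servedio (2004) represent each polynomial-size DNF formula by a polynomial threshold function (PTF) of degree $\widetilde O(n^{1/3})$. Ding et al. (2017) obtain degree $\widetilde O(K\sqrt n)$ for polynomial-size depth-3 circuits of top fanin $K$.

For larger top fanin, the known algorithms learn a halfspace on each of many subcubes. At depth 3 and polynomial size, Servedio and Tan (2017) obtain time $2^{n-\Omega(n/\log n)}$. Chen et al. (2026) improve this to $2^{n-\Omega(n/\gamma)}$ for size $n^\gamma$.

The limits of the method are understood at depth 2. Minsky and Papert (1969) give a DNF formula of threshold degree $\Omega(n^{1/3})$, and Razborov and Sherstov (2010) show that DNF formulae need $2^{\Omega(n^{1/3})}$ features of any kind. At depth 3, the best published threshold degree bound that we know of is $\widetilde\Omega(\sqrt n)$ (Bun and Thaler, 2019). Sherstov and Wu (2019) reach degree $n^{1-\delta}$ and dimension $2^{n^{1-\delta}}$, at a depth that grows with $1/\delta$.

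This leaves two questions. Can better features give larger savings at depth 3? And how does the degree of a PTF really depend on the top fanin?

### 1.1. Our Results

Let $\mathcal C_{n,w}$ be the class of depth-3 circuits on $n$ variables with top fanin at most $n$ and bottom fanin at most $w$. Write $\mathrm{dc}$ for dimension complexity.

**Theorem 1 (Main Result.)** *There is an absolute constant $c$ such that, for all large $n$ and $1\le w\le n^{1/3}$,*
$$2^{\,n-(n/w)\log^c n}\ \le\ \mathrm{dc}(\mathcal C_{n,w})\ \le\ 2^{\,n-\Omega(n/w)}.$$
*The lower bound holds for every $w\le n$, in the following stronger form. There is a distribution on circuits in $\mathcal C_{n,w}$, of top fanin at most $(n/w)\log^c n$ and size at most $2^{w+\log^c n}$, such that each fixed space of dimension at most $2^{n-(n/w)\log^c n}$ sign-represents a random circuit with probability at most $2^{-n}$.*

With $w=\lceil\log^{c+1}n\rceil$, the circuits have quasipolynomial size and top fanin $o(n)$, yet they need $2^{n-o(n)}$ features. For comparison, $2^n$ features suffice for all Boolean functions, and the spectral bound of Forster (2002) cannot prove more than $2^{n/2}$ for any class on $\{0,1\}^n$.

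Next let $\theta(n,K,s)$ be the largest threshold degree of a depth-3 circuit on $n$ variables with top fanin at most $K$ and size at most $s$.

**Theorem 2** *Let $n$ be large and $1\le K\le n\le s$.*

*(a) $\theta(n,K,s)=O((K\log s)^{2/3}n^{1/3})$.*

*(b) If $\log^{c+2}n\le\log s\le n/K$, then $\theta(n,K,s)=\widetilde\Omega((K\log s)^{2/3}n^{1/3})$.*

*(c) For every $\delta>0$ there is a $\gamma$ such that $\theta(n,K,n^\gamma)=\Omega_\delta(K^{2/3-\delta}n^{1/3})$.*

So for the class of Ding et al. (2017), the right exponents are $2/3$ for $K$ and $1/3$ for $n$.

**Our Techniques.** The main work is to construct an AND of $K$ narrow DNF formulae, together with a real function $\Psi$ that has the same signs and no Fourier mass below degree $K/\mathrm{polylog}(K)$. We raise this degree in $O(\log\log K)$ rounds. Each round first splits every variable into shares and hides each share among decoys, which removes the low-degree mass up to a small error. It then cancels that error on spare copies of the formulae. Neither step changes the depth or the top fanin.

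Iterated amplification with OR gadgets is due to Bun and Thaler (2017). Sherstov and Wu (2019) carry it out for threshold degree, and Sherstov (2022) carries it out for approximate degree at fixed depth. Our gadget is a form of the $k$-sum problem (see Belovs and Špalek, 2013). The use of a dual witness bounded away from zero comes from Razborov and Sherstov (2010).

To obtain a class of circuits, we replace the variables by random functions of overlapping sets of input bits, in the style of Nisan and Wigderson (1994). Given a feature space, we put it in Forster's isotropic position and show that the projection of $\Psi$ onto it is small at *every* input. Subtracting the projection then changes no sign, which rules out a representation. Dual certificates in compressed sensing are built in a similar way (Candès et al., 2006).

### 1.2. Organization

Section 2 fixes notation. Section 3 constructs the hard function. Section 4 proves Theorem 1, and Section 5 proves Theorem 2.

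## 2. Preliminaries

### 2.1. Basic Notions

We write $\log$ for $\log_2$. A tilde hides factors polylogarithmic in $n$.

Let $\Sigma=\mathbb F_2^b$ and $q=2^b$. Real functions on $\Sigma^N$ are taken under the uniform measure and expanded in the characters $\chi(z)=\prod_i\chi_i(z_i)$. The *support* of $\chi$ is the set of $i$ with $\chi_i\not\equiv1$, and its *degree* is the size of its support. We write $\phi^{<d}$ for the part of $\phi$ of degree less than $d$.

Let $\mathrm{orth}(\phi)$ be the least degree of a character occurring in $\phi$, with $\mathrm{orth}(0)=\infty$. Thus $\mathrm{orth}(\phi)\ge d$ if and only if $\phi$ is orthogonal to every function of fewer than $d$ variables. For functions on disjoint variables, $\mathrm{orth}(\phi\phi')=\mathrm{orth}(\phi)+\mathrm{orth}(\phi')$.

### 2.2. Linear Representations and PAC Learning

A real function *sign-represents* a Boolean function $f$ if it is positive where $f=1$ and negative where $f=0$. A space of functions sign-represents $f$ if one of its members does.

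The *threshold degree* of $f$ is the least degree of a polynomial that sign-represents it. The *dimension complexity* of a class is the least dimension of a space that sign-represents all its members. Given $R$ efficiently computable functions spanning such a space, linear programming PAC learns the class to accuracy and confidence $(\epsilon,\delta)$ in time $\mathrm{poly}(R,n,1/\epsilon,\log(1/\delta))$.

### 2.3. Depth-3 Circuits

A $\Pi_3$-circuit is an AND of DNF formulae. Its top fanin is the number of formulae, its bottom fanin is the largest number of literals in a term, and its size is the number of gates. A $\Sigma_3$-circuit is the negation of a $\Pi_3$-circuit. Negation preserves both measures above, so we consider only $\Pi_3$-circuits.

## 3. A Hard Function and Its Dual Witness

In Section 3.1 we define the objects that the construction maintains. In Section 3.2 we present one round, and in Section 3.3 we iterate it.

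### 3.1. Systems and Witnesses

For a partial assignment $\rho$ to $|\rho|$ variables over $\Sigma$, let
$$\nu_\rho(z)=q^{|\rho|}\cdot\mathbf 1[z\text{ extends }\rho].$$
The empty assignment gives the constant $1$.

A *combination* is an expression $\sum_\rho c_\rho\nu_\rho$. Its *weight* is $\sum|c_\rho|$, and its *width* is the largest $|\rho|$ that occurs. It is *positive* if every $c_\rho\ge0$, in which case its weight equals its mean. We will use the identity
$$\nu_\rho=\sum_{S\subseteq\mathrm{dom}(\rho)}\ \prod_{i\in S}(\nu_{i\mapsto\rho(i)}-1).\tag{1}$$
The summand for $S$ contains only characters with support $S$.

A *system* consists of $K$ disjoint *groups* of variables. Each group carries a family of subsets $A$ of its variables, all of the same size $\ell$. We read $A$ as the equation $\sum_{i\in A}z_i=0$. The system computes the function $f$ that equals $1$ exactly when every group has a satisfied equation.

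A partial assignment *touches* a group if it assigns one of the group's variables. It *wins* if, in every group, it assigns all variables of some equation and satisfies that equation.

**Definition 3** A *$(d,W,u,\Lambda)$-witness*, where $d\ge1$, is a pair of positive combinations $\alpha,\beta$ of width at most $W$ such that:

- every assignment in $\beta$ wins;
- every assignment in $\alpha$ touches at most $u$ groups;
- $\psi=\beta-1-\alpha$ satisfies $\mathrm{orth}(\psi)\ge d$;
- $2\,\mathbb E\beta\le\Lambda$.

Since $\mathbb E\psi=0$, the weight of $\psi$ is $2\,\mathbb E\beta\le\Lambda$.

We start from the system with one variable $z_i$ and one equation $z_i=0$ in each group. Taking $\alpha=0$ and $\beta=\nu_{(0,\ldots,0)}$ gives a $(1,K,0,2)$-witness.

### 3.2. One Round of Amplification

Fix $k=40$ and an integer $r\ge2$, and let $B=16r^3$. We replace a variable by an array $y$ with $k$ rows and $B$ columns. For $\phi:\Sigma\to\mathbb R$, define
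$$\Gamma\phi(y)=\mathop{\mathbb E}_{a_1,\ldots,a_k\in[B]}\phi(y_{1,a_1}+\cdots+y_{k,a_k}).$$
For $v\in\Sigma$, write $\nu_v(z)=q\cdot\mathbf 1[z=v]$.

**Claim 1** *We have $\Gamma(\nu_v-1)=\tau_v+\pi_v$, where $\tau_v$ has weight at most $r^{-k}$, $\pi_v$ has weight at most $3$, and $\mathrm{orth}(\pi_v)\ge2r$.*

**Proof** We begin with the argument of Nisan and Szegedy (1994) for OR. Let $P$ be a polynomial of degree at most $2r$ with $|P|\le1$ on $\{0,\ldots,B\}$, and let $\|\cdot\|$ be the maximum norm on $[0,B]$. Markov's inequality for polynomials gives
$$\|P'\|\le2(2r)^2\|P\|/B=\|P\|/(2r).$$
Also $\|P\|\le1+\|P'\|/2$. Hence $\|P\|\le2$ and $|P(1)-P(0)|\le1/r$. By duality there are reals $c_0,\ldots,c_B$ with $\sum|c_a|\le1/r$ such that
$$P(1)-P(0)=\sum_a c_aP(a)\quad\text{whenever }\deg P\le2r.$$

Consider one row. Let $\omega_{v,a}$ be the average of $\nu_\rho$ over the assignments $\rho$ that give the value $v$ to $a$ of its variables and leave the rest unassigned. Suppose $\phi$ depends on at most $2r$ variables. Then $\mathbb E[\nu_\rho\phi]$ is a polynomial of degree at most $2r$ in the indicator vector of $\mathrm{dom}(\rho)$. By symmetrization, $\mathbb E[\omega_{v,a}\phi]$ is a polynomial of degree at most $2r$ in $a$. So
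$$A_v=\omega_{v,1}-1\qquad\text{and}\qquad\sigma_v=\sum_ac_a\omega_{v,a}$$
satisfy $\mathrm{orth}(A_v-\sigma_v)\ge2r$.

Now let $v_1,\ldots,v_k$ be uniform subject to having sum $v$. With superscripts denoting rows,
$$\Gamma\nu_v=\mathbb E\prod_{j=1}^k(1+A^{(j)}_{v_j})=1+\mathbb E\prod_{j=1}^kA^{(j)}_{v_j}.$$
The second equality holds because any $k-1$ of the $v_j$ are independent and uniform, and $A_v$ averages to zero over $v$.

Set $\tau_v=\mathbb E\prod_j\sigma^{(j)}_{v_j}$ and $\pi_v=\Gamma\nu_v-1-\tau_v$. The weight bounds are immediate. Replacing $A$ by $\sigma$ one row at a time shows that $\mathrm{orth}(\pi_v)\ge2r$. ■

Extend $\Gamma$ to functions of many variables by giving each variable its own array and its own independent choices $a_1,\ldots,a_k$. Given a system $\mathcal S$, form $\Gamma\mathcal S$ by replacing each equation $A$ with all equations that take one variable from each row of each array of $A$.

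Then $\Gamma\nu_\rho$ is an average of functions $\nu_{\rho'}$ with $|\rho'|=k|\rho|$. Each $\rho'$ touches the same groups as $\rho$, and wins if $\rho$ does.

**Claim 2** *Let $\psi$ come from a $(d,W,u,\Lambda)$-witness, and suppose*
$$r^{k/2}\ge40\Lambda W/d.\tag{2}$$
*Put $D=rd$. There is a combination $e$ of weight at most $2^{-d}$ and width at most $kBD$ such that $\mathrm{orth}(\Gamma\psi-e)\ge D$.*

**Proof** Expand $\psi=\sum c_\rho\nu_\rho$ by (1). The terms with $|S|<d$ sum to $\psi^{<d}=0$. Therefore
$$\Gamma\psi=\sum_\rho c_\rho\sum_{S\subseteq\mathrm{dom}(\rho),\ |S|\ge d}\ \prod_{i\in S}(\tau_{\rho(i)}+\pi_{\rho(i)}),$$
where the factor for $i$ is a function of the $i$th array.

Each factor has mean zero, so a product with $|S|\ge D$ has $\mathrm{orth}\ge D$. Multiply out the products with $|S|<D$. A resulting term with at least $d/2$ factors $\pi$ also has $\mathrm{orth}\ge D$. Let $e$ be the sum of the remaining terms.

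Each remaining term involves fewer than $D$ arrays, which gives the width bound. At least half of its factors are $\tau$'s. So the weight of $e$ is at most
$$\Lambda\sum_{j\ge d}\binom Wj2^j(3r^{-k})^{j/2}\le\Lambda\sum_{j\ge d}\Big(\frac{10W}{d\,r^{k/2}}\Big)^j\le\sum_{j\ge d}4^{-j}\le2^{-d}.\qquad■$$

The positive part of $e$ can be added to $\Gamma\alpha$, but its negative part has the wrong sign. We cancel that part on spare copies.

Let $T=2rb$. Take $T$ copies of $\Gamma\mathcal S$ on disjoint variables, and let the $i$th group of a new system $\mathcal S'$ be the union of their $i$th groups. An assignment that wins in one copy wins in $\mathcal S'$.

**Claim 3** *Suppose $\mathcal S$ has a $(d,W,u,\Lambda)$-witness and (2) holds. Let $\Delta=TkBD=32kbr^5d$, and suppose $\Delta\le K\le q/4$. Then $\mathcal S'$ has an $(rd,\ kW+\Delta,\ u+\Delta,\ 4\Lambda)$-witness.*

**Proof** Write $e=e_+-e_-$ by separating the positive and negative coefficients. By Claim 2, the function
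$$\phi=\Gamma\beta-(\Gamma\alpha+e_+)-1+e_-$$
has $\mathrm{orth}\ge D$. Let superscripts now denote copies, and put $E_0=1$ and $E_j=e_-^{(1)}\cdots e_-^{(j)}$. Each product $E_{j-1}\phi^{(j)}$ has $\mathrm{orth}\ge D$. Their sum telescopes:
$$\sum_{j=1}^TE_{j-1}\phi^{(j)}=\beta_1-\alpha_1-1+E_T,\tag{3}$$
where
$$\beta_1=\sum_jE_{j-1}(\Gamma\beta)^{(j)},\qquad\alpha_1=\sum_jE_{j-1}(\Gamma\alpha+e_+)^{(j)}.$$
Both are positive combinations of width at most $kW+\Delta$. Every assignment in $\beta_1$ wins, and every assignment in $\alpha_1$ touches at most $u+\Delta$ groups. Since $\mathbb Ee_-\le1/2$, we have $\mathbb E\beta_1\le2\,\mathbb E\beta$.

It remains to remove $E_T$. It has width at most $K$ and weight at most $2^{-dT}=q^{-2D}$. By (1), $E_T^{<D}$ is a combination of width less than $D$ and weight at most
$$q^{-2D}\sum_{j<D}(2K)^j\le q^{-2D}(2K)^D\le q^{-D}/2.$$

Observe that $q^{|\rho|}-\nu_\rho$ is the sum of $\nu_{\rho'}$ over the other assignments $\rho'$ with the same domain. So each term $c\,\nu_\rho$ of $E_T^{<D}$ with $c>0$ can be subtracted from the constant $c\,q^{|\rho|}$ to leave a positive combination. These constants total at most $1/2$. Hence $\alpha_2=\frac12-E_T^{<D}$ is a positive combination of width less than $D\le\Delta$.

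By (3), $\beta_1-\alpha_1-\alpha_2-\frac12$ has $\mathrm{orth}\ge D$. The required witness is $\beta'=2\beta_1$ and $\alpha'=2(\alpha_1+\alpha_2)$. ■

### 3.3. Iteration and Smoothing

**Proposition 4** *For every large $K$ there is a system with $K$ groups, $N$ variables and equations of size $\ell$, where $N^{4\ell}\le q$, together with a function $\Psi:\Sigma^N\to\mathbb R$ and an integer $d\le K$, such that:*

1. *$\Psi\ge1$ where $f=1$, and $\Psi\le-1$ where $f=0$;*
2. *every character in $\Psi$ has degree between $d$ and $3\ell K$;*
3. *$\sum_\chi|\widehat\Psi(\chi)|\le q^{7\ell K}$.*

*The parameters can be chosen in either of two ways:*

*(A) $\ell$, $b$ and $K/d$ are at most $\log^{c_0}K$, for an absolute constant $c_0\ge1$;*

*(B) $\ell=O(1)$, $b=O(\log K)$ and $d\ge K^{1-\delta}$, for any fixed $\delta\in(0,1)$.*

**Proof** In case (A) let $L=\lceil7\log\log K\rceil$. In case (B) let $L$ be the least integer with $0.9^L<\delta$. Put
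$$b=4k^L(L+1)\lceil\log K\rceil,\qquad Q_0=\max\{(2048kbL)^2,\ 160(4k)^L\}.$$
Let $Q=Q_0$ in case (A) and $Q=K^\delta$ in case (B). In both cases $Q\ge Q_0$ for large $K$.

Begin with the initial witness. As long as $m=K/d$ is at least $Q$, apply Claim 3 with $r=\lceil m^{1/10}\rceil\le2m^{1/10}$. A round replaces $m$ by at most $m^{0.9}$. Since $K^{0.9^L}<Q$, there are at most $L$ rounds.

We check the hypotheses of Claim 3. Clearly $K\le q/4$. In every round,
$$\Delta\le1024kbK/\sqrt m\le K/(2L).$$
So after $j$ rounds we have $\ell=k^j$, $W\le(2k^j-1)K$, $u\le K/2$ and $\Lambda=2\cdot4^j$. Condition (2) follows from
$$40\Lambda W/d\le160(4k)^Lm\le m^2\le r^{k/2}.$$

A round multiplies the number of variables by $TkB\le K$. Hence $N\le K^{L+1}$ and $N^{4\ell}\le q$. The final $\psi=\beta-1-\alpha$ has $\mathrm{orth}(\psi)>K/Q$. Set $d=\lceil K/Q\rceil$, which is at most $K/16$. The bounds in (A) and (B) hold.

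We now correct the signs of $\psi$. Let $n_i(z)$ be the number of satisfied equations in group $i$, and put
$$\xi=(2+\alpha)\prod_{i=1}^Kn_i,\qquad\Psi=2(\psi+\xi-\xi^{<d}).$$

A group has at most $N^\ell\le q^{1/4}$ equations. In an untouched group, each equation holds with probability $1/q$. So if $\rho$ touches at most $K/2$ groups, then
$$\mathbb E\Big[\nu_\rho\prod_in_i\Big]\le q^{K/4}q^{-K/2}.$$
As $2+\mathbb E\alpha\le\Lambda$, this gives $\mathbb E\xi\le\Lambda q^{-K/4}$. Since $\xi\ge0$, the same bound holds for the absolute value of each Fourier coefficient of $\xi$. There are at most $(Nq)^d\le q^{K/8}$ characters of degree less than $d$. Hence $|\xi^{<d}|\le1/2$ everywhere.

Where $f=0$, we have $\beta=\xi=0$ and so $\psi+\xi\le-1$. Where $f=1$, we have $\xi\ge2+\alpha$ and so $\psi+\xi\ge1$. This proves item 1.

Item 2 holds because $\alpha$ and $\beta$ have width at most $2\ell K$, and $\prod_in_i$ has degree at most $\ell K$. Consequently $\Psi$ has at most $(Nq)^{3\ell K}\le q^{6\ell K}$ characters. Each coefficient is at most $2\Lambda+2\le q$ in absolute value, which proves item 3. ■

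## 4. The Dimension Complexity

In Section 4.1 we give a criterion for large dimension complexity. In Sections 4.2 and 4.3 we prove the two bounds of Theorem 1.

### 4.1. A Criterion from High Moments

First recall the following result.

**Proposition 5 (Forster, 2002)** *Let $(u_x)_{x\in X}$ be a finite family of at least $R$ vectors in $\mathbb R^R$, any $R$ of which are linearly independent. There is an invertible matrix $A$ such that the unit vectors $u'_x=Au_x/\|Au_x\|_2$ satisfy $\sum_xu'_xu_x'^{\top}=(|X|/R)\,I$.*

In the next claim, inner products and norms on $\mathbb R^X$ are unnormalized.

**Claim 4** *Let $Z$ be a random vector in $\mathbb R^X$ such that $|Z_x|\ge1$ always holds for all $x$. Suppose that, for some $p\ge2$ and every $a\in\mathbb R^X$,*
$$(\mathbb E|\langle a,Z\rangle|^p)^{1/p}\le C\|a\|_2.$$
*Then a fixed subspace of dimension $R$ contains a vector with the same signs as $Z$ with probability at most $|X|\,(C^2R/|X|)^{p/2}$.*

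**Proof** Write the subspace as $\{(\langle y,u_x\rangle)_{x\in X}:y\in\mathbb R^R\}$. It realizes finitely many strict sign patterns. A small perturbation of the $u_x$ keeps all of them and makes Proposition 5 applicable. Passing to the $u'_x$ keeps them too.

The orthogonal projection $P$ onto the resulting subspace has entries $(R/|X|)\langle u'_x,u'_{x'}\rangle$. Each row of $P$ therefore has squared norm $P_{xx}=R/|X|$. By Markov's inequality and a union bound,
$$\Pr[\,\|PZ\|_\infty\ge1\,]\le|X|\,(C^2R/|X|)^{p/2}.$$

If $\|PZ\|_\infty<1$, then $Z-PZ$ has the same signs as $Z$. It therefore has positive inner product with every vector having those signs. But it is orthogonal to the subspace, so the subspace contains no such vector. ■

### 4.2. The Lower Bound

Take the system of Proposition 4(A) with $K\le n$, and put $t=\lceil(n/d)\ln(2Nn)\rceil$.

There are sets $V_1,\ldots,V_N\subseteq[n]$ of size at most $t$ such that any $d$ of them together miss fewer than $d$ elements of $[n]$. Indeed, if each $V_i$ consists of $t$ independent uniform samples, this fails with probability at most
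$$N^dn^d(1-d/n)^{td}\le2^{-d}.$$

Fix such sets. Choose independent, uniformly random functions $H_i:\{0,1\}^{V_i}\to\Sigma$. For $x\in\{0,1\}^n$, define
$$h(x)=(H_1(x|_{V_1}),\ldots,H_N(x|_{V_N})),\qquad Z_x=\Psi(h(x)).$$

Our random circuit is $f\circ h$. Each equation now depends on at most $\ell t$ bits of $x$, so it is a DNF formula with at most $2^{\ell t}$ terms. Merging the OR gates within each group gives a $\Pi_3$-circuit of top fanin $K$, bottom fanin at most $\ell t$, and size at most $Kq\,2^{\ell t}$. The vector $Z$ sign-represents this circuit, and $|Z_x|\ge1$.

**Claim 5** *The hypothesis of Claim 4 holds with $p=n$ and $C=q^{7\ell K}\,n^{3\ell K/2}\,2^{d/2}$.*

**Proof** Fix a character $\chi$ of $\Psi$ with support $S$, so that $d\le|S|\le3\ell K$. The values $\varepsilon_{i,y}=\chi_i(H_i(y))$, for $i\in S$ and $y\in\{0,1\}^{V_i}$, are independent uniform signs. The sum
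$$G_\chi=\sum_xa_x\chi(h(x))=\sum_xa_x\prod_{i\in S}\varepsilon_{i,x|_{V_i}}$$
is a multilinear polynomial of degree at most $|S|$ in these signs.

Two inputs give the same monomial exactly when they agree on $\bigcup_{i\in S}V_i$. So at most $2^d$ inputs share a monomial, and Cauchy–Schwarz gives $\mathbb EG_\chi^2\le2^d\|a\|_2^2$.

The hypercontractive inequality (Bonami, 1970) states that a polynomial $G$ of degree at most $j$ in uniform signs satisfies $(\mathbb E|G|^p)^{1/p}\le(p-1)^{j/2}(\mathbb EG^2)^{1/2}$ for $p\ge2$. Hence
$$(\mathbb E|G_\chi|^n)^{1/n}\le n^{3\ell K/2}\,2^{d/2}\|a\|_2.$$
Finally, $\langle a,Z\rangle=\sum_\chi\widehat\Psi(\chi)G_\chi$. The triangle inequality and item 3 of Proposition 4 finish the proof. ■

**Proof of the lower bound in Theorem 1** Let $c=5c_0+2$ and $K=\lceil(n/w)\log^{3c_0+1}n\rceil$. If $K>n$, the claimed dimension is below $1$ and there is nothing to prove. Otherwise,
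$$\ell t\le3(n/K)\log^{3c_0}n\le w,$$
so the circuits have the stated fanins and size. Also
$$\log(16C^2)=O(K\log^{2c_0}n),$$
which is at most $(n/w)\log^cn$ for large $n$.

Thus a space of the stated dimension has $R\le2^n/(16C^2)$. By Claims 4 and 5, it sign-represents $f\circ h$ with probability at most $2^n\cdot16^{-n/2}=2^{-n}$. ■

There are at most $2^ne^{-2\lambda^2/n}$ monomials of degree at most $n/2-\lambda$. Applying the lower bound to their span gives the following.

**Corollary 6** *Some circuit with the fanins and size stated in Theorem 1 has threshold degree at least $n/2-n\sqrt{(\log^cn)/w}$.*

### 4.3. The Upper Bound

We adapt the subcube method of Servedio and Tan (2017) so that it gives one space for the whole class.

We use the switching lemma (Håstad, 1986) in its decision tree form. Leave each variable free with probability $p$, and set the others uniformly. Then a DNF formula with at most $w$ literals per term has decision tree depth at least $j$ with probability at most $(C_0pw)^j$, for an absolute constant $C_0\ge1$.

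**Proof of the upper bound in Theorem 1** Let $p=1/(2C_0w)$ and $j=\lceil pn/20\rceil$. Fix a circuit $F_1\wedge\cdots\wedge F_K$ in $\mathcal C_{n,w}$. A set $J$ of free variables partitions $\{0,1\}^n$ into subcubes. Call a subcube *bad* if some $F_i$ has decision tree depth at least $j$ on it.

Say that $J$ *suits* the circuit if $|J|\ge pn/2$ and at most a $4n2^{-j}$ fraction of the subcubes are bad. By the switching lemma and the Markov and Chernoff bounds, a random $J$ suits the circuit with probability at least $1/2$. There are at most $2^{n(2n+1)^w}$ functions to consider. So some list of $n(2n+1)^w+1$ sets contains a suitable set for each. Discard the listed sets of size less than $pn/2$.

For each remaining $J$, take the space of functions having degree less than $j$ on each of its subcubes. Since $j-1\le|J|/10$, this space has dimension at most $2^{n-|J|/2}$. Take also the univariate polynomials of degree less than $4n2^{n-j}$ in the integer encoded by $x$. The sum of all these spaces has dimension
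$$n^{O(w)}\,2^{n-\Omega(n/w)}=2^{n-\Omega(n/w)},$$
because $w\le n^{1/3}$.

Given the circuit, choose a suitable $J$. Let $g$ equal $\sum_iF_i-K+\frac12$ on the good subcubes and $0$ on the bad ones. Let $g'$ be a univariate polynomial that interpolates the correct signs on all points of the bad subcubes. For small $\epsilon>0$, the function $g+\epsilon g'$ lies in our space and sign-represents the circuit. ■

## 5. Threshold Degree and Top Fanin

In Section 5.1 we construct the PTFs of Theorem 2(a). In Section 5.2 we prove the matching bounds (b) and (c).

### 5.1. The Upper Bound

We combine the common denominator argument of Beigel et al. (1995), as used by Ding et al. (2017), with the width reduction of Klivans and Servedio (2004). The gain comes from reducing the width of all $K$ formulae at once.

**Claim 6** *A $\Pi_3$-circuit of top fanin $K\le s$, bottom fanin at most $t$ and size at most $s$ has threshold degree at most $D_0=O(K\sqrt{t\log s})$.*

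**Proof** Let $\epsilon=1/(4s^2)$. An AND of at most $t$ literals can be approximated pointwise within $\epsilon$ by a polynomial of degree $O(\sqrt{t\log(1/\epsilon)})$ (Buhrman et al., 1999). Let $G_i$ be $s\epsilon^2$ plus the sum of the squares of these approximations over the terms of the $i$th formula.

Then $G_i>0$ everywhere. If the formula is true, $G_i\ge1/4$. If it is false, $G_i\le2s\epsilon^2<1/(5K)$. So the polynomial
$$\Big(5K-\sum_i\frac1{G_i}\Big)\prod_iG_i$$
sign-represents the circuit. ■

**Proof of Theorem 2(a)** We may assume $K\log s\le n$. Put $t=\lceil(n^2K^{-2}\log s)^{1/3}\rceil\le n$, and call a term *wide* if it has more than $t$ literals.

We show that a circuit with $u$ wide terms has threshold degree at most $D_0+j$ whenever $j\ge0$ and $u(1-\frac t{2n})^j<1$. The proof is by induction on the number of variables, keeping $n$ as an upper bound on that number.

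If $u=0$, use Claim 6. Otherwise $j\ge1$, and some literal $y$ occurs in at least $ut/(2n)$ wide terms. Setting $y=0$ removes these terms. By induction, the restrictions to $y=0$ and $y=1$ have sign-representations $p_0$ and $p_1$ of degrees at most $D_0+j-1$ and $D_0+j$. For large $M$, the polynomial $p_1+M(1-y)p_0$ sign-represents the circuit.

Since $u\le s$, we obtain degree
$$O\big(K\sqrt{t\log s}+(n/t)\log s\big)=O\big((K\log s)^{2/3}n^{1/3}\big).\qquad■$$

### 5.2. The Lower Bounds

Let $\mathrm{MP}_\mu$ be the OR of $\mu$ disjoint ANDs of $4\mu^2$ variables each. It has threshold degree at least $\mu$ (Minsky and Papert, 1969). The next claim is a form of the composition theorem of Sherstov (2013) that preserves depth and top fanin.

**Claim 7** *Let $g:Y^R\to\{0,1\}$ be an AND of $K$ ORs of terms. Suppose there are at most $s_0$ terms in all, and each prescribes the values of at most $w_0$ coordinates. Suppose also that no sum of functions of fewer than $d_0$ coordinates sign-represents $g$. Then for each $\mu\ge1$ there is a $\Pi_3$-circuit on $4\mu^3R|Y|$ variables, of top fanin $K$ and size at most $s_0\mu^{w_0}+K+1$, with threshold degree at least $\mu d_0$.*

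**Proof** Replace each condition "$y_i=v$" by a copy of $\mathrm{MP}_\mu$ on its own block $(i,v)$ of variables. Each term expands into at most $\mu^{w_0}$ terms. This gives the circuit.

By linear programming duality, there are distributions $\lambda_0$ and $\lambda_1$, on the false and true inputs of $\mathrm{MP}_\mu$, that give the same expectation to every polynomial of degree less than $\mu$. Given $y$, draw the blocks independently, using $\lambda_1$ for block $(i,v)$ if $y_i=v$ and $\lambda_0$ otherwise. The circuit then always outputs $g(y)$. So if a polynomial $p$ sign-represents the circuit, its expectation sign-represents $g$.

A monomial of degree less than $\mu d_0$ has degree at least $\mu$ in fewer than $d_0$ blocks. Its expectation therefore depends on fewer than $d_0$ coordinates of $y$. Hence $\deg p\ge\mu d_0$. ■

**Proof of Theorem 2(b)** Let
$$w=\Big\lfloor\frac{\log s}{3\log n}\Big\rfloor,\qquad R=\Big\lfloor\frac{Kw}{\log^cn}\Big\rfloor.$$
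For large $n$, we have $w\ge16\log^cn$ and $1\le R\le n/8$.

There is a circuit $g$ on $R$ bits with top fanin at most $K$, bottom fanin at most $w$, at most $2^{2w}$ terms, and threshold degree at least $R/4$. If $R\le w$, take parity written as a DNF formula. Otherwise apply Corollary 6 with $R$ variables.

Apply Claim 7 with $Y=\{0,1\}$ and $\mu=\lfloor(n/(8R))^{1/3}\rfloor$. The resulting circuit has at most $n$ variables and size at most $n^{3w}\le s$. Its threshold degree is
$$\Omega(R^{2/3}n^{1/3})=\widetilde\Omega((K\log s)^{2/3}n^{1/3}).\qquad■$$

**Proof of Theorem 2(c)** For bounded $K$, use $\mathrm{MP}_\mu$ itself. So let $K$ be large and $\delta<1/4$. Apply Proposition 4(B) with $K_0=\lfloor K^{1-3\delta}\rfloor$ groups. Put
$$W=3\ell K_0,\qquad a=\lfloor\delta\log K_0\rfloor,\qquad t=\lceil4\log(4N)/a\rceil=O(1),\qquad R_0=2^{a+4}tW.$$

We first reduce the number of variables. For each $i\in[N]$, sample $t$ independent uniform indices from $[R_0]$. Let $z_i(y)$ be the sum of the corresponding coordinates of $y\in\Sigma^{R_0}$.

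Consider a set $S\subseteq[N]$ of size $j\le W$. The probability that at least $tj/4$ of its $tj$ samples repeat an earlier one is at most
$$2^{tj}(tW/R_0)^{tj/4}=2^{-atj/4}\le(4N)^{-j}.$$
By a union bound, we can fix the samples so that every nonempty such $S$ has at least $t|S|/2$ indices that are sampled exactly once.

Each character of $\Psi$ then becomes a character in $y$ of degree at least $d/2$. So $\Psi(z(y))$ sign-represents $g(y)=f(z(y))$ and has $\mathrm{orth}\ge d/2$. It follows that no sum of functions of fewer than $d/2$ coordinates sign-represents $g$.

Split each coordinate of $y$ into $\lceil b/a\rceil=O(1)$ digits from $Y=\{0,1\}^a$, padding with unused bits. The last conclusion remains true for digits. Each equation reads $O(1)$ digits, so $g$ has the form required by Claim 7 with $w_0=O(1)$ and $s_0=\mathrm{poly}(K)$. The number $R$ of digits satisfies $R|Y|=O(K_0^{1+2\delta})$, which is at most $K/4$.

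Take $\mu=\lfloor(n/K)^{1/3}\rfloor$. Claim 7 gives a polynomial-size circuit on at most $n$ variables whose threshold degree is at least
$$\mu d/2=\Omega(K^{2/3-4\delta}n^{1/3}).$$
Rescaling $\delta$ completes the proof. ■

We close with three remarks. First, Theorem 1 also limits kernel methods in any dimension. A random projection to $O(n/\eta^2)$ dimensions preserves, with probability at least $1/2$, a separation of $2^n$ unit vectors with margin $\eta$ (Arriaga and Vempala, 2006). So for every fixed kernel, almost all of our circuits have margin at most $2^{-n/2+\widetilde O(n/w)}$.

Second, the lower bound in Theorem 1 needs quasipolynomial size. Whether depth-3 circuits of polynomial size can have threshold degree $\Omega(n)$ remains open.

Third, our lower bounds concern features chosen before the examples are seen. They do not rule out faster learning by other means, and Patel (2026) gives a class of DNF formulae for which other means are faster.
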